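# Identity Regained: Exact Generalization from One Low-Contrast Image in Odd-Depth, Bias-Free Circular CNNs with Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) found that a convolutional network (CNN) trained to reproduce one image can learn the identity map, while a deep fully connected network (FCN) learns to output that image. Their theorems cover one linear layer. We prove both outcomes for deep ReLU networks of any finite width, with all layers trained by gradient flow. The networks have no biases and start from Gaussian weights whose scale tends to zero. The results hold with positive probability at every width, and with probability tending to one as a common hidden width grows.

For CNNs with $k\times k$ filters we assume circular padding and a low-contrast grayscale training image whose $(2k-1)\times(2k-1)$ patches span their space. At every odd depth, training reaches zero loss, and the learned function tends to the identity on all nonnegative images of all sizes. With $3\times3$ filters, one generic $5\times5$ image of 5% contrast suffices. Even depths are covered if the image is also band-limited. Zero padding is covered for large images with uniformly spanning patches, under early stopping. In the same limit, an FCN trained on a positive image outputs only multiples of that image.

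## 1 Introduction

A network with many more parameters than training examples can fit its data in many ways, and these fits disagree on new inputs. Understanding generalization requires knowing which fit training selects. A proof that the loss converges to zero leaves this question open.

Zhang et al. (2020) reduced the question to a sharp experiment: train a network to map one image to itself, then show it other images. Deep FCNs returned the training image. CNNs with several nonlinear layers copied their input, including patterns and image sizes they had never seen. Raising the number of channels from 128 to 1024 did no harm. At larger depths the CNNs became edge detectors and then constant maps. The authors analyzed a single linear layer and left the deep cases as observations.

Why should a deep nonlinear network extract an exact rule from one image? Weight sharing alone does not force it. On a faint gray image, the unit $\mathrm{ReLU}(x(p)-2x(p+a))$ is silent at every pixel $p$. A network can therefore fit that image and still distort every sharp edge in a test image. The explanation has to come from the training dynamics.

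We follow these dynamics from a small random initialization to convergence. Small weights are a natural regime here, since the default variance in the experiments is far below the Xavier and Kaiming values. Table 1 lists the results.

| Network | Training image | Learned map |
|---|---|---|
| FCN, any depth $\ge2$ | positive | outputs multiples of the training image |
| CNN, circular padding, odd depth | low contrast, spanning patches | identity on nonnegative images |
| CNN, circular padding, even depth | as above, and band-limited | identity on nonnegative images |
| CNN, zero padding | as for circular padding, but large and with uniformly spanning patches | the same up to $O(\sqrt\eta)$, when stopped at loss $\eta$ |

*Table 1. Results for bias-free ReLU networks of any width under gradient flow, as the initial scale tends to zero. They hold with the probabilities in Proposition 1.*

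The mechanism has three parts. First, while the network is small, a positive target prevents negative weights from growing by more than a polylogarithmic factor. Second, once the weights are nonnegative, Perron–Frobenius theory forces all channels to be proportional and all layers to use the same filter. Third, at odd depth this filter moves monotonically toward the identity filter. Low contrast ensures that the filter is symmetric and that the ReLUs stay active along the way.

We do not prove that deep CNNs memorize, and our assumptions exclude the standardized MNIST digits of the experiments. Our results show that depth alone does not force memorization: under our assumptions, every odd depth generalizes once the initialization is small enough.

## 2 Related work

Radhakrishnan et al. (2018) study memorization in autoencoders and show that linear convolutional ones need depth in order to memorize. Xiao et al. (2020) and Nichani et al. (2020) study the effect of depth through the neural tangent kernel, where the features do not move. For linear CNNs, Kohn et al. (2022) describe the geometry of the loss, and Diederen et al. (2026) prove convergence to critical points. Dai and Heckel (2019) show that deep single-channel linear CNNs can need exponentially many steps to fit one example.

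Small initialization has been studied mostly with two layers (Maennel et al., 2018; Boursier et al., 2022; Tinaz et al., 2026; Xiang and Chakraborty, 2026). For deeper networks, Kumar and Haupt (2025a,b) describe the escape from the origin and the path to the next critical point. They observe rank-one weights, but their dynamical theorems exclude ReLU. Zhang, Saxe and Latham (2025) identify settings where bias-free ReLU networks behave linearly. The closest work is that of Bantzis et al. (2025). They prove that the *optimal* escape direction of a ReLU FCN is approximately rank one and linear in its deep layers, and in all layers for nearly rank-one nonnegative inputs. Whether training selects that direction is left open. We know of no earlier result that determines the function learned by a randomly initialized ReLU CNN of arbitrary depth outside the kernel regime.

Several tools are borrowed. Limiting trajectories that leave the origin were used by Li, Luo and Lyu (2021) and by Kumar and Haupt (2025b). The conservation laws are due to Du, Hu and Lee (2018). The growth estimate in Lemma 2 adapts the normalized-margin argument of Lyu and Li (2020). Lemma 1 is the argument of Kurdyka (1998), applied to backpropagation as in Bolte and Pauwels (2021).

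## 3 Results

Images have $n\times n$ pixels. Their inner product $\langle\cdot,\cdot\rangle$ sums over channels and averages over pixels. Parameters carry the Euclidean norm. Let $k=2r+1$ with $r<n$, and let $A=\{-r,\dots,r\}^2$. For $a\in A$ put $(S_ax)(p)=x(p+a)$, with circular or zero padding. A network of depth $L\ge2$ has parameters $\theta=(W_\ell[a])$, where $W_\ell[a]\in\mathbb R^{C_\ell\times C_{\ell-1}}$, and computes

$$h_0=x,\qquad g_\ell=\sum_{a\in A}W_\ell[a]\,S_ah_{\ell-1},\qquad h_\ell=\mathrm{ReLU}(g_\ell),\qquad f_\theta(x)=g_L .$$

A CNN has $C_0=C_L=1$ and $k\ge3$. An FCN on $\mathbb R^d$ is the case $n=k=1$, $C_0=C_L=d$. The hidden widths $C_1,\dots,C_{L-1}$ are arbitrary.

The training image $\hat x$ has strictly positive entries. We run gradient flow on

$$\mathcal L(\theta)=\tfrac12\|f_\theta(\hat x)-\hat x\|^2$$

from $\alpha\theta_0$. Appendix A defines the flow at the kinks of ReLU. It need not be unique, and our statements cover every solution.

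**Definition.** Training *learns* a map $f^*$ if the following holds for every $\varepsilon>0$ and all sufficiently small $\alpha>0$. Every gradient flow from $\alpha\theta_0$ converges to a point $\theta_\infty$ with zero loss, and

$$\|f_{\theta_\infty}(x)-f^*(x)\|_\infty\le\varepsilon\|x\|_\infty\quad\text{for all inputs }x.$$

Some condition on $\theta_0$ is needed, because a ReLU network can be inactive from the start. Put $N(\theta)=\langle\hat x,f_\theta(\hat x)\rangle$ and $\gamma(\theta)=\|\nabla_{W_L}N(\theta)\|$. We call $\theta_0$ *viable* if

$$N(\theta_0)+\rho\min_{\|\theta-\theta_0\|\le\rho}\gamma(\theta)>0\quad\text{for some }\rho\ge0 .$$

**Proposition 1.** *Let $\theta_0$ have independent standard Gaussian entries. Then $\theta_0$ is viable with probability at least $\frac12\prod_{\ell=1}^{L-1}(1-2^{-C_\ell})$. If all hidden widths equal $C$, the probability is at least $1-Ke^{-cC}$, where $c,K>0$ depend only on $L$, $k$, $C_0$ and $\max\hat x/\min\hat x$.*

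All propositions are proved in Appendix F.

### 3.1 Fully connected networks

FCNs memorize at every depth (proof in Appendix C).

**Theorem 1.** *For a positive $\hat x$ and a viable $\theta_0$, training an FCN learns*

$$f^*(x)=\frac{\mathrm{ReLU}(\langle\hat x,x\rangle)}{\|\hat x\|^2}\,\hat x .$$

Every output is the training image up to brightness. A bias-free network is positively homogeneous, so this is the form that a constant output takes in our model.

### 3.2 Convolutional networks

Rescaling $\hat x$ only rescales time, so we take its mean to be one and write $\hat x=1+z$. The *contrast* is $\kappa=\|z\|$, the standard deviation of the pixels. For a $k\times k$ filter $w$, let $T_w=\sum_aw[a]S_a$ with circular padding. The *crest factor* $\Gamma$ is the smallest constant such that

$$\|T_w^\ell z\|_\infty\le\Gamma\,\|T_w^\ell z\|\qquad\text{for all }w\text{ and }1\le\ell<L .$$

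We call $\hat x$ *admissible* if it has the following properties.

1. **Spanning patches.** Its circular $(2k-1)\times(2k-1)$ patches span $\mathbb R^{(2k-1)^2}$.
2. **Low contrast.** $\kappa\Gamma\le1/4$.
3. **Band limit, required only for even $L$.** Each frequency $\omega$ present in $\hat x$ satisfies $\sum_{a\in A}(1-\cos\omega\cdot a)^2\le1/4$.

Our main result is that one such image determines the whole function (proof in Appendix D).

**Theorem 2.** *Consider a CNN with circular padding and any hidden widths. If $\hat x$ is admissible and $\theta_0$ is viable, then training learns $f^*(x)=\mathrm{ReLU}(x)$, which is the identity on nonnegative images. The error bound holds simultaneously for test images of every size.*

The first condition holds for almost every image once $n\ge2k-1$. It does not involve the depth, although the receptive field grows with $L$. For one linear layer, Zhang et al. obtain the identity when the $k\times k$ patches span. Roughly doubling the patch size is enough for every depth.

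The second condition can also be met independently of depth, because $\Gamma\le n$ always. For $k=3$ and $n=5$, almost every image with $\kappa\le1/20$ is admissible at all odd depths. Typical large images have a much smaller crest factor than $n$.

**Proposition 2.** *Take any image, and multiply each conjugate pair of its Fourier coefficients at nonzero frequencies by an independent uniform sign. With probability at least $1-1/n$, the result has $\Gamma\le Kk\sqrt{\log(nL)}$, where $K$ is universal.*

Random signs preserve the power spectrum, and hence $\kappa$ and conditions 1 and 3. For such images, contrast of order $1/(k\sqrt{\log(nL)})$ is allowed.

### 3.3 Robustness to image size and padding

Theorem 2 already covers changes in the size of the test image. The experiments also use zero padding during training. For large images its effect is small up to any fixed training accuracy (proof in Appendix E).

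**Theorem 3.** *Fix a zero-padded CNN architecture, $\beta>0$ and $\eta\in(0,1/8)$. There is an $n_0$ with the following property. Let $\hat x$ be admissible with $n\ge n_0$, and suppose that the second-moment matrix of its circular $(2k-1)\times(2k-1)$ patches has all eigenvalues at least $\beta$. For viable $\theta_0$ and all sufficiently small $\alpha$, every gradient flow from $\alpha\theta_0$ reaches loss $\eta$. At the first such time,*

$$\|f_\theta(x)-\mathrm{ReLU}(x)\|_\infty\le K\sqrt{\eta/\beta}\,\|x\|_\infty$$

*for all images $x$ of all sizes. The constant $K$ depends only on the architecture.*

For example, tiling an admissible image changes none of $\kappa$, $\Gamma$ and $\beta$, so the theorem applies to all its large tilings.

### 3.4 Other factors in training

**Number of channels.** The reason that width does not matter is more general than Theorem 2. Call a network *thin* if every hidden layer has one channel. The *linear* version of a network omits the ReLUs. Given thin parameters $w$ and nonnegative unit vectors $u_\ell\in\mathbb R^{C_\ell}$ for $0<\ell<L$, define $\iota_u(w)$ by

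$$W_\ell[a]=u_\ell\,w_\ell[a]\,u_{\ell-1}^\top ,$$

where $u_0$ and $u_L$ are identity matrices. The map $\iota_u$ is a linear isometry, and $f_{\iota_u(w)}=f_w$. The next result is proved in Appendix B.

**Theorem 4.** *Take an FCN, or a CNN with either padding. Let $\hat x$ be positive and $\theta_0$ viable. Any sequence of gradient flows from $\alpha_j\theta_0$ with $\alpha_j\to0$ has a subsequence that, after shifts of time, converges locally uniformly to a gradient flow $\theta(t)$, $t\in\mathbb R$, of the following form. There are vectors $u$ and a gradient flow $w(t)$ of the thin linear network such that:*

1. *The layers of $w(t)$ have equal norms, and $w(t)\to0$ as $t\to-\infty$.*
2. *For $t\le0$, $w(t)$ is nonnegative and its hidden signals on $\hat x$ are strictly positive.*
3. *$\theta(t)=\iota_u(w(t))$ on every interval $(-\infty,T]$ on which those signals stay strictly positive.*

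We call these limits *escape paths*. No assumption on contrast or parity is needed for this collapse to one channel.

**Depth.** In Theorem 2 depth leaves the learned map unchanged, but it strongly affects the training time. Put

$$q=\tfrac12+\tfrac12\max_{\omega\ne0}\Big|k^{-2}\sum_{a\in A}e^{i\omega\cdot a}\Big|<1,$$

where $\omega$ ranges over the frequencies of the $n\times n$ grid.

**Proposition 3.** *In the setting of Theorem 2, every escape path has a time interval of length at least $q^{1-L}/(15k^2)$ on which*

$$\|f_{\theta(t)}(x)-y(t)\,\mathrm{mean}(x)\|\le\tfrac32q^L\|x\|$$

*for all nonnegative $n\times n$ images $x$, with $y(t)\in[\frac12,\frac32]$.*

A deep CNN therefore outputs an almost uniform gray for a time exponential in its depth before it becomes the identity.

## 4 Conclusions

We determined the function that deep bias-free ReLU networks learn from one example under vanishing initialization. An FCN returns multiples of a positive training image. A circularly padded CNN trained on an admissible image learns the identity on all nonnegative images, whatever its width.

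The proofs do not say how small $\alpha$ must be as a function of depth. Proposition 3 suggests an explanation for the depth transition in the experiments: at a fixed $\alpha$, other channels may grow during the long gray phase and build the image from the zero-padded border. We have not proved this. High-contrast images, signed images, color, and even depth without a band limit also remain open for CNNs.

## Appendix A. Gradient flow for ReLU networks

The letters $c$ and $K$ denote positive constants that may change from line to line. Inequalities between arrays are entrywise.

A *choice of gates* assigns to each hidden preactivation a number $D$. It equals $1$ where the preactivation is positive, equals $0$ where it is negative, and lies anywhere in $[0,1]$ where it is zero. With residual $e=\hat x-f_\theta(\hat x)$, backpropagation computes

$$b_L=e,\qquad b_\ell=D_\ell\odot\sum_aW_{\ell+1}[a]^\top S_a^\top b_{\ell+1},\qquad v_\ell[a]_{ij}=\langle b_{\ell,i},S_ah_{\ell-1,j}\rangle. \tag{1}$$

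Let $\mathcal G(\theta)$ be the convex hull of the vectors $v$ over all choices of gates. A *gradient flow* is a locally absolutely continuous curve with $\dot\theta\in\mathcal G(\theta)$ almost everywhere. We use four standard facts.

**(F1)** The map $\mathcal G$ is locally bounded, has nonempty compact convex values, and has a closed semialgebraic graph. Hence flows exist locally, and locally uniform limits of flows are flows (Aubin and Cellina, 1984, §§1.4 and 2.1).

**(F2)** Along any absolutely continuous curve, at almost every time, $\dot{\mathcal L}=-\langle v,\dot\theta\rangle$ for all $v\in\mathcal G(\theta)$. Indeed, an absolutely continuous function has derivative zero almost everywhere on its zero set, so $\dot h_\ell=D_\ell\odot\dot g_\ell$ for every choice of gates. Along a flow this gives $\dot{\mathcal L}=-\|\dot\theta\|^2$ and $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$. Flows therefore exist for all positive times.

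**(F3)** Let $\xi=(\xi^{\rm in},\xi^{\rm out})$ collect the incoming and outgoing weights of a hidden channel. Since $D\odot g=h$, equation (1) shows that $\|\xi^{\rm in}\|^2-\|\xi^{\rm out}\|^2$ is conserved. It also gives $\frac{d}{dt}\frac12\|W_\ell\|^2=\langle e,f_\theta(\hat x)\rangle$ for every $\ell$.

**(F4)** For $\theta,\theta'$ in a bounded set, $\|f_\theta(x)-f_{\theta'}(x)\|_\infty\le K\|\theta-\theta'\|\,\|x\|_\infty$, with $K$ independent of the size of $x$.

**Lemma 1.** *Let $\mathcal L(\theta^*)=0$ and $\varepsilon>0$. Every flow that enters a sufficiently small neighborhood of $\theta^*$ converges to a zero of $\mathcal L$ within distance $\varepsilon$ of $\theta^*$.*

*Proof.* Work in the closed unit ball around $\theta^*$. Flows stop at zeros of $\mathcal L$, so we may assume that $\mathcal L$ takes all small positive values in this ball. For small $\rho>0$, choose $(\theta_\rho,v_\rho)$ minimizing $\|v\|$ subject to $\mathcal L(\theta)=\rho$ and $v\in\mathcal G(\theta)$.

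By semialgebraic choice and monotonicity (van den Dries, 1998), this curve can be taken $C^1$ with monotone coordinates on some interval $(0,\rho_0)$. So $\Phi(\rho)=\int_0^\rho\|\theta'_\tau\|\,d\tau$ is finite and tends to zero with $\rho$. Applying (F2) to the curve gives $1\le\|v_\rho\|\Phi'(\rho)$. By minimality,

$$\Phi'(\mathcal L(\theta))\,\|v\|\ge1\qquad\text{whenever }v\in\mathcal G(\theta),\quad 0<\mathcal L(\theta)<\rho_0 .$$

Along a flow in the ball, $-\frac d{dt}\Phi(\mathcal L)\ge\|\dot\theta\|$ while the loss is in this range. A flow that starts close enough to $\theta^*$ thus has arbitrarily small total length, stays in the ball, and converges. A positive limiting loss would keep $\|\dot\theta\|$ bounded below, which contradicts finite length. ∎

## Appendix B. Proof of Theorem 4

**Lemma 2.** *After passing to a subsequence and shifting time, the flows in Theorem 4 converge locally uniformly to a flow $\theta$ on $\mathbb R$ with the following properties for $t\le0$:*

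- *$\theta\ge0$ and $e>0$.*
- *$\|\xi^{\rm in}\|=\|\xi^{\rm out}\|$ for every hidden channel.*
- *All layers have the same norm $s(t)>0$, and $s(t)\to0$ as $t\to-\infty$.*
- *$N(\theta)\ge cs^L$.*

**Lemma 3.** *Let $P$ be multilinear in $L$ blocks. Suppose that $\theta$ is $C^1$ and $\dot\theta=\nabla P(\theta)+O(\|\theta\|^{2L-1})$ for $t\le0$. Suppose also that all blocks have norm $s(t)>0$, that $P(\theta)\ge cs^L$, and that $s\to0$ as $t\to-\infty$. Call the limit points of $\theta/s$ as $t\to-\infty$ initial directions.*

*(a) Every initial direction $\vartheta$ satisfies $\nabla P(\vartheta)=\lambda\vartheta$ with $\lambda=P(\vartheta)>0$.*

*(b) Let $Q$ be continuous, with $Q<jP$ at every initial direction. Let $Y\ge0$ be $C^1$ and satisfy, as $t\to-\infty$,*

$$Y=O(s^{2j}),\qquad \dot Y\le2s^{L-2}\big(Q(\theta/s)+o(1)\big)Y .$$

*Then $Y(t)=0$ for all sufficiently negative $t$.*

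**Lemma 4.** *Let $E$ be the loss of the thin linear network. Suppose that its hidden signals at $w$ are at least $c_0>0$ on all but a fraction $\phi$ of the pixels. If $\Delta=\|\theta-\iota_u(w)\|\le1$, then*

$$\|v+\iota_u(\nabla E(w))\|\le K(\Delta+\phi)\qquad\text{for all }v\in\mathcal G(\theta).$$

*Here $K$ depends on the architecture, on $c_0$, and on bounds for $\|w\|$ and $\|\hat x\|_\infty$. It does not depend on $n$ or $u$.*

*Proof of Theorem 4.* Take the flow from Lemma 2.

**Step 1: the network is linear on $\hat x$ for $t\le0$.** All factors in (1) are nonnegative, so the weights and activations are nondecreasing in $t$. We claim that every hidden channel either has $\xi=0$ or has positive preactivation at every pixel.

We use induction on the layer, starting from the positive input. If channel $i$ of layer $\ell$ has $\xi\ne0$, then some incoming weight $W_\ell[a]_{ij}(t)$ is positive. Its derivative was therefore positive on a set of earlier times of positive measure. By (1), at those times

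$$\dot W_\ell[a']_{ij}=\langle\bar b,S_{a'}h_{\ell-1,j}\rangle\quad\text{for all }a',$$

where $\bar b\ge0$ is a convex combination of backward signals. Taking $a'=a$ shows that $\bar b\ne0$ and $h_{\ell-1,j}\ne0$. By induction $h_{\ell-1,j}>0$, so taking $a'=0$ gives $\dot W_\ell[0]_{ij}>0$. Monotonicity now yields $W_\ell[0]_{ij}(t)>0$ and $h_{\ell-1,j}(t)>0$. This proves the claim.

The gates of a channel with $\xi=0$ have no effect, and all other gates equal one. Hence $\theta$ solves the polynomial gradient equation of the linear network. Lemma 3 applies with $P(\theta)=\langle\hat x,f^{\rm lin}_\theta(\hat x)\rangle$.

**Step 2: a spectral gap.** Fix a hidden layer $\ell$. Every channel $i$ of this layer solves the same linear equation $\dot\xi_i=H\xi_i$, where

$$H=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix},\qquad G_{(a,j'),(a',j)}=\langle b_{\ell+1,j'},S_aS_{a'}h_{\ell-1,j}\rangle .$$

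The signals here belong to the linear network. Let $H_\vartheta$ and $G_\vartheta$ be the same matrices computed at parameters $\vartheta$ with $b_L=\hat x$. Then $H=s^{L-2}(H_{\theta/s}+o(1))$.

Let $\vartheta=(W_\ell[a])\ge0$ be an initial direction. By Lemma 3(a), in every layer,

$$\lambda W_\ell[a]_{ij}=\langle b_{\ell,i},S_ah_{\ell-1,j}\rangle. \tag{2}$$

Each channel of each forward signal is either zero or strictly positive. Indeed, if $h_{\ell,i}\ne0$, some $W_\ell[a]_{ij}$ is positive. By (2), $b_{\ell,i}\ne0$ and $h_{\ell-1,j}\ne0$. By induction $h_{\ell-1,j}>0$, so (2) gives $W_\ell[0]_{ij}>0$, and hence $h_{\ell,i}>0$. The same induction, run from the output, shows that each channel of each backward signal is zero or strictly positive.

Choose $j'$ with $b_{\ell+1,j'}>0$. Since $r<n$, row $(0,j')$ of $G_\vartheta$ is positive in every nonzero column. So $G_\vartheta^\top G_\vartheta$ is a strictly positive matrix padded with zeros. Equation (2) says that $H_\vartheta\xi_i=\lambda\xi_i$, which gives $G_\vartheta^\top G_\vartheta$ a nonnegative eigenvector with eigenvalue $\lambda^2>0$. By the Perron–Frobenius theorem, this eigenvalue is the largest and is simple. The two largest eigenvalues of $H_\vartheta$ therefore have a sum $Q(\vartheta)<2\lambda$.

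**Step 3: the channels are proportional.** For two channels $i,i'$ of layer $\ell$, let

$$Y=\|\xi_i\|^2\|\xi_{i'}\|^2-\langle\xi_i,\xi_{i'}\rangle^2=O(s^4).$$

This is a squared area. Its derivative is $2Y$ times the trace of $H$ on the plane spanned by the two vectors, and that trace is at most the sum of the two largest eigenvalues of $H$. Lemma 3(b) with $j=2$ gives $Y=0$ at early times.

The nonnegative vectors $\xi_i$ are thus proportional at one time. They solve the same linear equation, so $\xi_i(t)=u_{\ell,i}\,\xi(t)$ for all $t\le0$, with a fixed nonnegative unit vector $u_\ell$. Doing this for every layer gives $\theta=\iota_u(w)$.

The gradient of the linear network's loss at $\iota_u(w)$ is $\iota_u(\nabla E(w))$. So $w$ is a gradient flow of $E$, and we extend it to $t>0$. Step 1 and Lemma 2 give statements 1 and 2. Statement 3 follows from Lemma 4 with $\phi=0$ and Grönwall's inequality on $[0,T]$. ∎

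*Proof of Lemma 2.* Consider a flow from $\alpha\theta_0$. Write $f=f_\theta(\hat x)$, $R=\|\theta\|$ and

$$F=\mathcal L(0)-\mathcal L(\theta)=N-\tfrac12\|f\|^2 .$$

Choose $B$ such that $\|f\|\le BR^L$ for all $\theta$. All constants below are independent of $\alpha$.

**The loss drops below $\mathcal L(0)$.** We find a time $t_\alpha$ at which $R\le K\alpha$ and $F\ge c\alpha^L$. If $N(\theta_0)>0$, take $t_\alpha=0$. Otherwise viability gives $\rho>0$ and a lower bound $\gamma_0>0$ for $\gamma$ on the ball of radius $\rho$ around $\theta_0$, with $N(\theta_0)+\rho\gamma_0>0$.

While the path has length at most $\alpha\rho$, its last layer alone has speed at least $\alpha^{L-1}(\gamma_0-o(1))$. The length therefore reaches $\alpha\rho$ at a finite time $t_\alpha$. Since $\dot F=\|\dot\theta\|^2$,

$$F(t_\alpha)\ge\alpha^L\big(N(\theta_0)+\rho\gamma_0-o(1)\big).$$

In both cases $c\alpha\le R(t_\alpha)\le K\alpha$, and $\nu=F/R^L$ satisfies $\nu(t_\alpha)\ge\nu_0$ for a constant $\nu_0>0$.

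**The norm grows.** Fix $R_0>0$ so small that $B^2R_0^L\le\nu_0/2$, and that $e\ge\hat x/2$ whenever $R\le R_0$. As long as $R\le R_0$ and $\nu\ge\nu_0/2$, (F3) gives

$$R\dot R=L\big(F-\tfrac12\|f\|^2\big)\ge LF\big(1-B^2R^L/\nu_0\big)>0 .$$

Combining this with $\dot F\ge\dot R^2$ yields

$$\frac d{dt}\log\nu\ge-\frac d{dt}\frac{B^2R^L}{\nu_0}.$$

So $\nu\ge e^{-1/2}\nu_0>\nu_0/2$, and the condition on $\nu$ persists. The norm reaches $R_0$ at a finite time $T_\alpha$, and

$$cR^{L-1}\le\dot R\le KR^{L-1}\quad\text{on }[t_\alpha,T_\alpha]. \tag{3}$$

In particular, $T_\alpha-t_\alpha\to\infty$ and $\int_{t_\alpha}^{T_\alpha}R^{L-2}dt\le K\log(1/\alpha)$.

**Negative weights stay small.** Let $M_\ell$ be the largest negative part of any entry of $W_\ell,\dots,W_L$ on $[t_\alpha,T_\alpha]$. Expand an entry of $v_\ell$ in (1) as a sum over paths. Each term is a product of an entry of $e$, some gates, one weight from each layer above $\ell$, and an entry of $h_{\ell-1}$. The last factor lies in $[0,KR^{\ell-1}]$.

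A term can be negative only if one of its weights is negative. Hence

$$\dot W_L\ge0,\qquad \dot W_\ell\ge-KM_{\ell+1}R^{L-2}\quad(\ell<L).$$

Integrating gives $M_L\le K\alpha$ and $M_\ell\le K\alpha+KM_{\ell+1}\log(1/\alpha)$. Therefore

$$M_1\le K\alpha\log^{L-1}(1/\alpha)\longrightarrow0 .$$

**The limit.** Shift $T_\alpha$ to time zero. By (F2), the shifted flows are uniformly bounded and uniformly Lipschitz on compact intervals. By the Arzelà–Ascoli theorem and (F1), a subsequence converges to a flow on $\mathbb R$.

For $t\le0$ the limit is nonnegative, and it satisfies $e\ge\hat x/2$ and $N\ge F\ge\nu_0R^L/2$. The conserved differences in (F3) are $O(\alpha^2)$, so they vanish in the limit. Finally, (3) passes to the limit in integrated form. This shows that $R>0$, and that $R\to0$ as $t\to-\infty$. ∎

*Proof of Lemma 3.* Put $\vartheta=\theta/s$ and $Z(\vartheta)=\nabla P(\vartheta)-P(\vartheta)\vartheta$, and change time by $d\tau=s^{L-2}dt$. Multilinearity gives

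$$\frac{d\log s}{d\tau}=P(\vartheta)+O(s^L),\qquad \frac{d\vartheta}{d\tau}=Z+O(s^L),\qquad \frac{dP(\vartheta)}{d\tau}=\|Z\|^2+O(s^L).$$

At early times the first derivative lies between two positive constants. So $\tau\to-\infty$, and $s$ decays exponentially in that direction. Since $P(\vartheta)$ is bounded, $\|Z\|^2$ is integrable in $\tau$. It is also Lipschitz in $\tau$, so it tends to zero. This proves (a).

The set of initial directions is compact, and $\vartheta$ approaches it. So at early times the bounded function $X=Y/s^{2j}$ satisfies $dX/d\tau\le-cX$. Then $X(\tau)\le e^{-c(\tau-\tau')}X(\tau')$ for $\tau'<\tau$. Letting $\tau'\to-\infty$ proves (b). ∎

*Proof of Lemma 4.* By convexity it suffices to treat one choice of gates. Both gradients are averages, over output pixels $p$, of the contribution from backpropagating the error at $p$. Each contribution involves only pixels within distance $Lr$ of $p$, so it is bounded independently of $n$. The outputs within that distance of an exceptional pixel contribute $O(\phi)$ in total.

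Consider any other output. At $\iota_u(w)$, each relevant preactivation of channel $i$ in layer $\ell$ equals its value in the linear network and is at least $c_0u_{\ell,i}$. At $\theta$ it differs by $O(\Delta)$. If its gate at $\theta$ is not one, then $u_{\ell,i}=O(\Delta)$. The outgoing weights of that channel are then $O(\Delta)$, and so is the backward signal that enters the gate.

Setting all gates to one therefore changes the contribution by $O(\Delta)$. Replacing the weights, activations and residual by their values at $\iota_u(w)$ changes it by another $O(\Delta)$. What remains is the corresponding contribution to $-\iota_u(\nabla E(w))$. ∎

**Corollary 1.** *If every escape path converges to a zero-loss point that computes $f^*$, then training learns $f^*$.*

*Proof.* Otherwise the definition fails for some $\varepsilon$ along a sequence of flows with $\alpha_j\to0$. A subsequence converges to an escape path, whose limit we call $\theta^*$. For large $j$ these flows enter any given neighborhood of $\theta^*$. Lemma 1 and (F4) give a contradiction. ∎

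## Appendix C. Proof of Theorem 1

Take an escape path and its thin flow $w$. The first layer is a row vector, the last is a column vector, and the others are scalars.

The derivative $\dot w_1$ is a multiple of $\hat x^\top$. Also $\dot w_L=h(\hat x-hw_L)$, where $h$ is the last hidden signal. So the components of $w_1$ and $w_L$ orthogonal to $\hat x$ have nonincreasing norms. They vanish at $t=-\infty$, and hence at all times.

By nonnegativity and the equality of norms, for $t\le0$ we have

$$w_1^\top=w_L=s\,\hat x/\|\hat x\|,\qquad w_\ell=s\quad(1<\ell<L).$$

The flow preserves this form, with $\dot s=\|\hat x\|^2s^{L-1}(1-s^L)$. Thus $s\to1$, and the hidden signals stay positive. By Theorem 4, the escape path converges to a zero-loss point that computes $f^*$. Corollary 1 completes the proof. ∎

## Appendix D. Proof of Theorem 2

For a filter $v$, write $\tilde v(\omega)=\sum_av[a]e^{i\omega\cdot a}$. Let $\delta$ be the identity filter, so that $\tilde\delta=1$. Let $\sigma$ be a measure on $(\mathbb R/2\pi\mathbb Z)^2$ that is invariant under $\omega\mapsto-\omega$ and has mass $\kappa^2$. Let $\mu$ be $\sigma$ plus a unit mass at $0$, and put

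$$E_\mu(w_1,\dots,w_L)=\tfrac12\int\Big|1-\prod_\ell\tilde w_\ell\Big|^2d\mu .$$

**Lemma 5.** *Assume that $\kappa\le1/4$, and that $\int|\tilde v|^2d\mu>0$ for every nonzero filter $v$ supported on $A+A$. If $L$ is even, assume the band limit on the support of $\sigma$. Consider a gradient flow of $E_\mu$ on $\mathbb R$ that is nonzero and nonnegative for $t\le0$ and tends to $0$ as $t\to-\infty$.*

*Then all layers equal one filter $w(t)$, and $w(t)\to\delta$ as $t\to\infty$. At all times, $m=\sum_aw[a]$ is positive and*

$$\|\tilde w^\ell\|_{L^2(\sigma)}\le3.9\,\kappa\,m^\ell\quad(1\le\ell\le L), \tag{4}$$

$$\|w-\delta\|\le1,\qquad \int|1-\tilde w|^2d\mu\le8E_\mu . \tag{5}$$

*Proof of Theorem 2.* Write $z(p)=\sum_{\omega\ne0}c_\omega e^{i\omega\cdot p}$, and let $\sigma$ put mass $|c_\omega|^2$ at $\omega$. By Parseval's identity, the thin linear loss is $E_\mu$. Also $\int|\tilde v|^2d\mu$ is the mean squared inner product of $v$ with the patches, so the spanning condition gives the hypothesis of Lemma 5. It also gives $z\ne0$, hence $\Gamma\ge1$ and $\kappa\le1/4$.

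Take an escape path and apply Lemma 5 to its thin flow. By (4), the hidden signals satisfy

$$T_w^\ell\hat x=m^\ell+T_w^\ell z\ \ge\ m^\ell-\Gamma\|\tilde w^\ell\|_{L^2(\sigma)}\ \ge\ m^\ell/40>0 . \tag{6}$$

By Theorem 4, the escape path equals $\iota_u(w,\dots,w)$ at all times. It converges to $\iota_u(\delta,\dots,\delta)$, which computes $\mathrm{ReLU}(x)$ on images of every size. Corollary 1 completes the proof, and (F4) makes the bound uniform in the size. ∎

*Proof of Lemma 5.* Differences of squared layer norms are conserved, so all layers have a common norm $s$. Put $\varrho(a)=\int e^{i\omega\cdot a}d\mu$, which is real and at least $1-\kappa^2$. Let

$$P=\sum_{a_1,\dots,a_L}\varrho(a_1+\dots+a_L)\prod_\ell w_\ell[a_\ell].$$

For nonnegative filters, $P\ge(1-\kappa^2)s^L$. So Lemma 3 applies.

**Step 1: the layers are equal.** For $\ell\ne\ell'$ we have $\dot w_\ell=Gw_{\ell'}$ and $\dot w_{\ell'}=Gw_\ell$, with the real symmetric matrix

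$$G_{a,a'}=\int\overline{\Big(1-\prod_j\tilde w_j\Big)}\,e^{i\omega\cdot(a+a')}\prod_{j\ne\ell,\ell'}\tilde w_j\,d\mu .$$

We have $G=s^{L-2}(G_{w/s}+o(1))$, where $G_\vartheta$ is defined by omitting the conjugated factor.

At an initial direction, all entries of $G_\vartheta$ are at least $1-\kappa^2$. The vector $\vartheta_\ell+\vartheta_{\ell'}$ is a nonnegative eigenvector with eigenvalue $\lambda$. By the Perron–Frobenius theorem, $Q(\vartheta)=-\lambda_{\min}(G_\vartheta)<\lambda$.

The difference $w_\ell-w_{\ell'}$ evolves under the matrix $-G$. Lemma 3(b), with $j=1$ and $Y=\|w_\ell-w_{\ell'}\|^2$, shows that it vanishes at early times. It then vanishes at all times. The common filter satisfies

$$\dot w[a]=\int e^{i\omega\cdot a}\,\tilde w^{L-1}\big(1-\overline{\tilde w}^{\,L}\big)\,d\mu . \tag{7}$$

**Step 2: the filter is symmetric.** Let $v[a]=(w[a]-w[-a])/2$, and let $I=\operatorname{Im}\tilde w=\sum_av[a]\sin\omega\cdot a$. By (7),

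$$\frac d{dt}\tfrac12\|v\|^2=-\int I\operatorname{Im}(\tilde w^{L-1})\,d\mu-\int I^2|\tilde w|^{2L-2}d\mu .$$

We use $I(0)=0$, the inequality $|\operatorname{Im}\zeta^{L-1}|\le(L-1)|\zeta|^{L-2}|\operatorname{Im}\zeta|$, and Cauchy–Schwarz. The right side is then at most $Q(w)\|v\|^2$, where

$$Q(w)=(L-1)\int|\tilde w|^{L-2}\sum_a\sin^2(\omega\cdot a)\,d\sigma .$$

This function is homogeneous of degree $L-2$.

Let $\vartheta$ be the common filter of an initial direction, and let $m_0$ be its sum. Lemma 3(a) gives $\lambda\vartheta[a]\ge(1-\kappa^2)m_0^{L-1}$. So the probability vector $\pi=\vartheta/m_0$ has entries at least $\pi_0=(1-\kappa^2)m_0^{L-2}/\lambda$. Since $\sum_a\sin\omega\cdot a=0$,

$$1-|\tilde\pi(\omega)|^2\ge\operatorname{Var}_{a\sim\pi}(\sin\omega\cdot a)\ge\pi_0\sum_a\sin^2(\omega\cdot a).$$

For $0\le\tau\le1$, the AM–GM inequality gives $(L-1)\tau^{L-2}\le\sum_{j=0}^{L-2}\tau^{2j}$. Hence $(L-1)\tau^{L-2}(1-\tau^2)\le1$. Taking $\tau=|\tilde\pi(\omega)|$, we obtain

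$$Q(\vartheta)\le\frac{m_0^{L-2}\kappa^2}{\pi_0}=\frac{\kappa^2}{1-\kappa^2}\,\lambda<\lambda .$$

Lemma 3(b) gives $v=0$ at early times, and the differential inequality keeps it zero. From now on $\tilde w$ is real.

**Step 3: proof of (4).** Put $y=m^L$. While $w\ge0$ we have $|\tilde w|\le m$, so (7) gives

$$\big|\dot w[a]-m^{L-1}(1-y)\big|\le\kappa^2m^{L-1}(1+y). \tag{8}$$

Let $t_1\le\infty$ be the first time at which $y=(1-\kappa^2)/(1+\kappa^2)$. By (8), all entries of $w$ increase before $t_1$. So $w\ge0$ and $m>0$ there, and (4) holds.

Suppose that $t_1$ is finite, and put $d=\|1-\tilde w^L\|_{L^2(\sigma)}$. Then $2E_\mu=(1-y)^2+d^2$. At $t_1$ we have $d\le\kappa(1+y)$, so $2E_\mu\le4\kappa^2/(1+\kappa^2)$. The loss decreases, and therefore

$$(1-y)^2+d^2\le4\kappa^2\qquad(t\ge t_1).$$

Hence $y\in[\frac12,\frac32]$, and $m\ge2^{-1/2}$ by continuity. Since $3.9\kappa\le1$,

$$3.9\kappa y-(\kappa+d)\ge2.9\kappa-|1-y|-d\ge(2.9-2\sqrt2)\kappa\ge0 .$$

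Thus $\|\tilde w^L\|_{L^2(\sigma)}\le\kappa+d\le3.9\kappa m^L$. Hölder's inequality gives

$$\|\tilde w^\ell\|_{L^2(\sigma)}\le\kappa^{1-\ell/L}(3.9\kappa m^L)^{\ell/L},$$

which implies (4).

**Step 4: convergence.** By (7),

$$\frac d{dt}\tfrac12\|w-\delta\|^2=-\int(1-\tilde w)(1-\tilde w^L)\,\tilde w^{L-1}d\mu . \tag{9}$$

For odd $L$, the integrand is nonnegative and vanishes only where $\tilde w\in\{0,1\}$.

For even $L$, the same holds wherever $\tilde w\ge0$. We check this on the support of $\mu$. Before $t_1$ it follows from $w\ge0$, because the band limit gives $\cos\omega\cdot a\ge1/2$. After $t_1$,

$$\tilde w(\omega)=m-\sum_a(w-\delta)[a]\,(1-\cos\omega\cdot a)\ge2^{-1/2}-\tfrac12\|w-\delta\| .$$

This is positive while $\|w-\delta\|<\sqrt2$. The distance $\|w-\delta\|$ starts at $1$, and (9) prevents it from increasing while this positivity holds. So in both cases $\|w-\delta\|\le1$ at all times.

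The integral in (9) is nonnegative, integrable in time, and Lipschitz in time. It therefore tends to zero. Every limit point $w_*$ has $\tilde w_*\in\{0,1\}$ $\mu$-almost everywhere, and $\tilde w_*(0)>0$ by Step 3.

The function $\tilde w_*-\tilde w_*^2$ is the transform of a filter supported on $A+A$. By hypothesis it vanishes identically. So the continuous function $\tilde w_*$ takes only the values $0$ and $1$ on the connected torus, and must equal $1$. Hence $w\to\delta$.

Finally, $1+\tau+\dots+\tau^{L-1}\ge1/2$ whenever $L$ is odd or $\tau\ge0$. So $|1-\tilde w|\le2|1-\tilde w^L|$ on the support of $\mu$, which gives (5). ∎

## Appendix E. Proof of Theorem 3

Suppose that the theorem fails for the constant $K$ specified at the end of the proof. Then there are admissible images $\hat x_j$ with sizes $n_j\to\infty$, each with a viable direction and a sequence of failing flows with $\alpha\to0$. For each $j$, Theorem 4 gives an escape path $\theta^j$ of these flows, with vectors $u^j$ and a thin flow $w^j$. Taking $w=\delta$ in the definition of $\Gamma$ shows that all pixels lie in $[3/4,5/4]$.

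**A common starting point.** Define $s_0$ by $(ks_0)^L=1/5$. While $w^j\ge0$ and its layer norm satisfies $s\le s_0$, the output lies in $[0,1/4]$, so the residual is at least $1/2$. The weights are then nondecreasing, the hidden signals stay positive, and $\theta^j=\iota_{u^j}(w^j)$.

Away from the border the output is at least $\frac34s^L$. For large $j$, (F3) therefore gives

$$cs^{L-1}\le\dot s\le K's^{L-1},$$

with constants independent of $j$. Shift time so that $s(0)=s_0$. The loss at time zero is at least $1/8$.

**The limiting filter.** Let $\sigma_j$ and $\mu_j$ be the measures of $\hat x_j$ from Appendix D. Pass to a subsequence along which $\sigma_j\to\sigma$ weakly and $w^j$ converges locally uniformly on $(-\infty,0]$.

The zero-padded thin linear loss and $E_{\mu_j}$ differ only through a fraction $O(1/n_j)$ of the output pixels. Both polynomials thus converge to $E_\mu$, coefficient by coefficient. So the limit of $w^j$ is a nonnegative gradient flow of $E_\mu$. By the bounds on $\dot s$, it is nonzero and tends to zero at $-\infty$.

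The band limit and the bound $\kappa\le1/4$ pass to the limit. So does the inequality $\int|\tilde v|^2d\mu\ge\beta\|v\|^2$ for filters on $A+A$, which also forces $\kappa>0$. By Lemma 5, the limiting flow extends to a flow $\mathbf w=(w,\dots,w)$ on $\mathbb R$ with $w\to\delta$. Choose $T>0$ with $E_\mu(\mathbf w(T))<\eta$.

**Tracking.** By (4), uniformly on $[0,T]$,

$$T_w^\ell\hat x_j\ge m^\ell-\frac{\|\tilde w^\ell\|_{L^2(\sigma_j)}}{4\kappa_j}\ge\frac{m^\ell}{40}-o(1).$$

The zero-padded signals agree with these outside a fraction $O(1/n_j)$ of the pixels. Lemma 4, the convergence of the losses and Grönwall's inequality give

$$\sup_{0\le t\le T}\|\theta^j(t)-\iota_{u^j}(\mathbf w(t))\|\to0 .$$

For each $j$, choose a failing flow that, after its time shift, is within $1/j$ of $\theta^j$ on $[0,T]$. Its loss is $E_\mu(\mathbf w(t))+o(1)$ uniformly on this interval. For large $j$ it therefore first reaches loss $\eta$ at some $t_j\in[0,T]$. By (5),

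$$\|w(t_j)-\delta\|^2\le8\eta/\beta+o(1).$$

At that time the flow is within $3\sqrt{L\eta/\beta}$ of $\iota_{u^j}(\delta,\dots,\delta)$, and its norm is at most $2\sqrt L+1$. Take $K$ to be $3\sqrt L$ times the constant of (F4) on the ball of that radius. The flow then satisfies the conclusion of the theorem, a contradiction. ∎

## Appendix F. Proofs of the propositions

*Proof of Proposition 1.* Let $\bar h_\ell\in\mathbb R^{C_\ell}$ be the vector of pixel averages of $h_\ell$. Given the earlier layers, the pixel averages of the channels of $g_\ell$ are independent centered Gaussians. The tap $a=0$ alone gives them variance at least $\|\bar h_{\ell-1}\|^2$. By Jensen's inequality,

$$\|\bar h_\ell\|^2\ge\|\bar h_{\ell-1}\|^2\sum_{i\le C_\ell}\mathrm{ReLU}(Z_i)^2,$$

with independent standard Gaussians $Z_i$. So $\bar h_{L-1}\ne0$ with probability at least $\prod_{\ell=1}^{L-1}(1-2^{-C_\ell})$.

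Next, $\gamma(\theta_0)\ge(\min\hat x)\|\bar h_{L-1}\|$. Also $N(\theta_0)=\gamma(\theta_0)Z$, where $Z$ is a standard Gaussian independent of the hidden layers. Taking $\rho=0$ proves the first claim.

Now let all hidden widths equal $C\ge C_0$. With probability at least $1-Ke^{-cC}$, each sum above is at least $C/4$, and each $W_\ell[a]$ has operator norm at most $3\sqrt C$. On this event,

$$\gamma(\theta_0)\ge(\min\hat x)^2(C/4)^{(L-1)/2}.$$

Within distance $\rho\le\sqrt C$ of $\theta_0$, each layer has operator norm at most $4k^2\sqrt C$ and changes by at most $k\rho$. So $\gamma$ changes by at most $Lk^2\rho(4k^2\sqrt C)^{L-2}\|\hat x\|^2$.

For $\rho=c\sqrt C$ with $c$ small, this is at most $\gamma(\theta_0)/2$. Then $\theta_0$ is viable unless $Z\le-\rho/2$, which has probability at most $e^{-\rho^2/8}$. Widths $C<C_0$ are absorbed by increasing $K$. ∎

*Proof of Proposition 2.* The argument combines the Salem–Zygmund bound for random trigonometric sums with a net. Let $c_\omega$ be the coefficients of $z$ before the signs $\epsilon_\omega$ are applied. For each $w$ and $\ell$, normalize the vector $(c_\omega\tilde w(\omega)^\ell)_\omega$ to a unit vector $\zeta$, if it is nonzero. Then $\Gamma$ is the supremum of $|\sum_\omega\epsilon_\omega\zeta_\omega e^{i\omega\cdot p}|$ over these vectors and over pixels $p$. For fixed $\zeta$ and $p$, Hoeffding's inequality bounds the probability of exceeding $\tau$ by $2e^{-\tau^2/4}$.

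Round the real and imaginary parts of $\zeta$ down to multiples of $n^{-2}$. For each $\ell$, the result is determined by the signs of $O(n^4)$ polynomials of degree at most $2L$ in the $k^2$ entries of $w$. Any $M$ polynomials of degree at most $d$ in $D$ variables have at most $(KdM)^D$ sign patterns (Pollack and Roy, 1993). There are thus at most $L(KLn^4)^{k^2}$ rounding classes.

Choose one representative of each class, independently of the random signs. Two vectors in the same class give sums that differ by at most $\sqrt2$. A union bound over representatives and pixels, with $\tau=Kk\sqrt{\log(nL)}$, proves the claim. ∎

*Proof of Proposition 3.* We use the notation of Appendix D. Let $t_0<t_1$ be the time at which $y=1/2$. Before $t_0$, (8) shows that every $\dot w[a]$ lies between $13/16$ and $19/16$ times $m^{L-1}(1-y)$. Integrating from $-\infty$ gives $w[a]\ge13m/(19k^2)$ at $t_0$.

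Let $t_2>t_0$ be the first time at which some entry satisfies $w[a]=m/(2k^2)$. This time is finite because $w\to\delta$. On $[t_0,t_2]$ we have $y\in[\frac12,\frac32]$, and $w/m$ is the average of the uniform distribution on $A$ and another probability vector. So $|\tilde w(\omega)|\le qm$ at all nonzero frequencies of the grid. The weights are nonnegative, so the network equals $T_w^L$ on nonnegative inputs. This gives the stated bound on its output.

For the entry that defines $t_2$, put $X=w[a]-m/k^2$. Then

$$X(t_0)\ge-\frac6{19k^2},\qquad X(t_2)\le-\frac1{2\sqrt2\,k^2}.$$

The zero frequency in (7) contributes equally to all entries, so it cancels in $\dot X$. Hence

$$|\dot X|\le2\kappa^2(1+y)(qm)^{L-1}\le\tfrac{15}{32}q^{L-1}.$$

Dividing the change in $X$ by this speed gives $t_2-t_0\ge q^{1-L}/(15k^2)$. ∎
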